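# Three-Way Arrays: A Short Proof of Kruskal's Uniqueness Theorem

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Three matrices $A,B,C$ with $R$ columns each determine a three-way array $[A,B,C]=\sum_r a_r\otimes b_r\otimes c_r$, a sum of $R$ triads. Suppose that any $I_1$ columns of $A$, any $J_1$ columns of $B$, and any $K_1$ columns of $C$ are independent, where $I_1,J_1,K_1\le R$ and $I_1+J_1+K_1\ge 2R+2$. Kruskal's theorem says that the array then has no other expression as a sum of $R$ triads, apart from reordering. We give a short proof, valid over every field. It also yields the stronger forms of the theorem in Kruskal's paper (his Theorems 4b–e) and the generalization of Lovitz and Petrov for three-way arrays. Like the proof of Lovitz and Petrov, ours rests on this fact: if $n$ triads add to zero and no nonempty proper subfamily does, then the ranks of their three factor matrices add to at most $n+1$. We prove this fact by a single induction, whose step consists of one projection and the rank–nullity theorem. Neither the Permutation Lemma nor any matroid theory is needed.

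## 1. INTRODUCTION

We work over an arbitrary field. For column vectors $a,b,c$, the *triad* $a\otimes b\otimes c$ is the array with entries $a_ib_jc_k$. It is zero exactly when one of the three vectors is zero, and we allow this. If $A,B,C$ have columns $a_r,b_r,c_r$ for $r=1,\dots,R$, their *triple product* is
$$[A,B,C]=\sum_{r=1}^R a_r\otimes b_r\otimes c_r .$$
A prime denotes transposition, and $A_S$ consists of the columns of $A$ with indices in $S$.

Reordering the triads does not change the triple product. Neither does rescaling the three vectors of a triad by numbers whose product is 1. Accordingly, $(\bar A,\bar B,\bar C)$ is called *equivalent* to $(A,B,C)$ if
$$\bar A=AP\Lambda,\qquad \bar B=BPM,\qquad \bar C=CPN$$
for a permutation matrix $P$ and diagonal matrices $\Lambda,M,N$ whose product is the identity.

Kruskal [6, Theorems 4a–e] found conditions on real matrices $A,B,C$ under which every decomposition of $[A,B,C]$ with $R$ columns is equivalent to the given one. The best known is the condition in the abstract (see Theorem 1a). We prove all of these theorems from one lemma, which concerns a single family of triads.

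Call a nonempty finite family of triads a *minimal zero sum* if it adds to zero and no nonempty proper subfamily does. A zero triad is a minimal zero sum by itself, and belongs to no larger one. Every family which adds to zero can be partitioned into minimal zero sums: remove a smallest nonempty subfamily which adds to zero, and repeat. The Zero Sum Lemma (see Sec. 3) says that if the $n$ triads of $[A,B,C]$ form a minimal zero sum, then
$$\operatorname{rank}A+\operatorname{rank}B+\operatorname{rank}C\le n+1 .$$

The idea of the proof is to project the columns of $C$ along one of them, which lowers the rank of $C$ by 1. The sum then falls apart into some number $t$ of shorter minimal zero sums, whose ranks add to at most $n+t$ by induction. What the projection removed from these parts is described by $t$ nonzero matrices which cancel. Their cancellation forces the ranks of $A$ and $B$ to have been overcounted by at least $t$ in all. This leaves $1+(n+t)-t$.

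### *Relation to Earlier Proofs*

Kruskal recovers the factor matrices one at a time, using a rank estimate and his Permutation Lemma, which is proved by downward induction over flats. A further argument shows that the permutations found for different factors agree. Stegeman and Sidiropoulos [12] and Landsberg [7] streamline this proof for the condition of Theorem 1a, and keep these stages. Rhodes [10] treats the same condition differently. He settles a special case by simultaneous diagonalization, and reduces to it by an induction with several projections and cases.

Algorithmic proofs are due to Domanov and De Lathauwer [5] and to Bhargava, Schulman, and Sivan [1]. Blomenhofer and Lovitz [2] recover each factor from the components of a variety of low-rank contractions, using two combinatorial lemmas, and then match the permutations. Sivan [11] proves Theorem 1f over the reals by a spectral argument, which depends on a theorem of Lovász about generic sections of subspaces.

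The closest work is that of Lovitz and Petrov [9], whose splitting theorem settled a conjecture of Lovitz [8]. In our terms, the three-factor case of their Corollary 10 contains the Zero Sum Lemma. Their proof passes to the matroid of the tensors and reduces to two factors by showing that connectedness is inherited. It then constructs an ear decomposition into circuits, proves one estimate for the first circuit, and proves another for each later ear. Section 3 replaces all of these steps by one direct induction. Their two-factor theorem comes back as a corollary.

### *Sources of the Argument*

None of the statements below is new. Our contribution is the proof of the Zero Sum Lemma, which we have not found in the literature.

The counting argument which leads from the lemma to Theorem 1f is that of [9], with minimal zero sums in place of matroid components. (Wang and Yuan [13] use a similar partition into irreducible blocks.) That the hypothesis of Theorem 1f follows from conditions like those of Theorems 1a and 1e was observed in [8, 9]. For other weakenings of Kruskal's hypotheses, see [3, 4]. Removing triads by projecting one factor is an old device, used for instance in [6, Theorem 2] and [10]. The matrix inequality (2) is Sylvester's, and we include its one-line proof.

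## 2. UNIQUENESS OF DECOMPOSITIONS: THEOREMS 1a–f

The following conventions hold throughout this section. The matrices $A,B,C$ have $R\ge1$ columns, and their ranks are $I_0,J_0,K_0$. The nonnegative integers $I_1\le I_0$, $J_1\le J_0$, $K_1\le K_0$ are such that any $I_1$ columns of $A$, any $J_1$ columns of $B$, and any $K_1$ columns of $C$ are independent. The letter $\delta$ ranges over $1,\dots,R$. If $|S|=\delta$, then
$$\operatorname{rank}A_S\ge\min(\delta,I_1),\qquad \operatorname{rank}A_S\ge I_0-(R-\delta), \tag{1}$$
the latter because deleting a column lowers the rank by at most 1. The corresponding bounds hold for $B$ and $C$.

We call $(A,B,C)$ *unique* if, whenever $[A,B,C]=[\bar A,\bar B,\bar C]$ and the barred matrices have $\bar R\le R$ columns, we have $\bar R=R$ and the two triples are equivalent. Nothing else is assumed about the barred matrices.

**THEOREM 1a.** *If $I_1+J_1+K_1\ge 2R+2$, then $(A,B,C)$ is unique.*

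Kruskal's Theorem 4a is the case $I_1=I_0$, $J_1=J_0$, $K_1=K_0$. For his finer results, put
$$m_B=R-J_0+2,\qquad m_C=R-K_0+2 .$$
Both numbers are at least 2.

**THEOREM 1b.** *Suppose that $\min(I_1,J_1)\ge m_C$, that $\min(I_1,K_1)\ge m_B$, and that both*
$$\min(I_0-I_1,\;J_0-J_1)\quad\text{and}\quad\min(I_0-I_1,\;K_0-K_1)$$
*are at most $I_0+J_0+K_0-(2R+2)$. Then $(A,B,C)$ is unique.*

Next define
$$h_{AB}(\delta)=\min_{|S|=\delta}\operatorname{rank}A_S+\min_{|S|=\delta}\operatorname{rank}B_S-\delta,$$
$$H_{AB}(\delta)=\min_{|S|=\delta}\bigl(\operatorname{rank}A_S+\operatorname{rank}B_S\bigr)-\delta,$$
and likewise for the other pairs of matrices.

**THEOREM 1c.** *If $h_{AB}(\delta)\ge\min(\delta,m_C)$ and $h_{AC}(\delta)\ge\min(\delta,m_B)$ for all $\delta$, then $(A,B,C)$ is unique.*

**THEOREM 1d.** *Suppose that $\min(I_1,J_1)\ge m_C$ and $\min(I_1,K_1)\ge m_B$. If $H_{AB}(\delta)\ge m_C$ for $\delta\ge m_C$, and $H_{AC}(\delta)\ge m_B$ for $\delta\ge m_B$, then $(A,B,C)$ is unique.*

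**THEOREM 1e.** *If $H_{AB}(\delta)\ge\min(\delta,m_C)$ and $H_{AC}(\delta)\ge\min(\delta,m_B)$ for all $\delta$, then $(A,B,C)$ is unique.*

Theorems 1b–e contain Kruskal's Theorems 4b–e respectively. We have omitted those of his hypotheses which we do not use, such as the ones on $h_{BC}$ and $H_{BC}$. The last theorem of the series is the three-factor case of [9, Theorem 2]. For $R=1$ it is Kruskal's Theorem 4i.

**THEOREM 1f.** *Let $\rho(S)=\operatorname{rank}A_S+\operatorname{rank}B_S+\operatorname{rank}C_S$. Suppose that $A,B,C$ have no zero columns, and that*
$$\rho(S)\ge 2|S|+2\qquad\text{whenever } |S|\ge2 .$$
*Then $(A,B,C)$ is unique.*

We first check, by comparing hypotheses, that
$$\text{Theorem 1a}\Leftarrow\text{Theorem 1f},\qquad \text{Theorems 1b, 1c, 1d}\Leftarrow\text{Theorem 1e}\Leftarrow\text{Theorem 1f},$$
and then prove Theorem 1f. A reader who wants only Theorem 1a may skip the two proofs which mention Theorem 1e.

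*Proof that Theorem 1f ⇒ Theorem 1a.* Each of $I_1,J_1,K_1$ is at most $R$, so each is at least 2. In particular no column is zero. The function
$$\min(\delta,I_1)+\min(\delta,J_1)+\min(\delta,K_1)-2\delta$$
is concave, equals 2 at $\delta=2$, and is at least 2 at $\delta=R$. So it is at least 2 in between, and (1) gives $\rho(S)\ge2|S|+2$ for $|S|\ge 2$. ∎

*Proof that Theorem 1e ⇒ Theorems 1b, 1c, 1d.* All the hypotheses are symmetric in $B$ and $C$, so it is enough to verify that $H_{AB}(\delta)\ge\min(\delta,m_C)$. For Theorem 1c, use $H_{AB}\ge h_{AB}$. For Theorem 1d, use $H_{AB}(\delta)=\delta$ for $\delta\le\min(I_1,J_1)$.

In Theorem 1b, the bound on $\min(I_0-I_1,J_0-J_1)$ says that
$$I_1+J_0-R\ge m_C\qquad\text{or}\qquad I_0+J_1-R\ge m_C .$$
Assume the former; for the latter, exchange $A$ and $B$ in what follows. Let $|S|=\delta$ and apply (1). If $\delta\le I_1$, then $\operatorname{rank}A_S=\delta$ and $\operatorname{rank}B_S\ge\min(\delta,J_1)\ge\min(\delta,m_C)$. If $\delta>I_1$, then $\operatorname{rank}A_S+\operatorname{rank}B_S-\delta\ge I_1+J_0-R\ge m_C$. ∎

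*Proof that Theorem 1f ⇒ Theorem 1e.* The hypotheses at $\delta=1$ show that no column is zero. Let $|S|=\delta\ge2$. Since $H_{AC}(2)\ge2$, any two columns of $C$ are independent. So if $\delta\le m_C$, the hypothesis on $H_{AB}$ gives $\rho(S)\ge2\delta+2$. If $\delta>m_C$, the same hypothesis and (1) give
$$\rho(S)\ge(\delta+m_C)+(K_0-R+\delta)=2\delta+2 .\qquad ∎$$

*Proof of Theorem 1f.* Let $[A,B,C]=[\bar A,\bar B,\bar C]$ with $\bar R\le R$. The $R$ triads $a_r\otimes b_r\otimes c_r$ and the $\bar R$ triads $(-\bar a_s)\otimes\bar b_s\otimes\bar c_s$ together add to zero. Partition them into minimal zero sums, and consider a part with $p$ triads of the first kind and $q$ of the second.

- If $p=0$, then $q>p$, since the part is nonempty.
- If $p=1$, then $q\ge p$, since triads of the first kind are nonzero.
- If $p\ge2$, let $S$ index the $p$ triads. The three ranks of the whole part add to at least $\rho(S)$, so the Zero Sum Lemma gives $2p+2\le\rho(S)\le p+q+1$. Thus $q>p$.

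The numbers $p$ add to $R$, and the numbers $q$ add to $\bar R\le R$. Hence $p=q=1$ in every part. So $\bar R=R$, and the two decompositions consist of the same triads in some order. Equal nonzero triads have proportional factors, with three constants of proportionality whose product is 1. The order gives $P$, and the constants give $\Lambda,M,N$. ∎

## 3. THE ZERO SUM LEMMA

This section uses nothing from Sec. 2. Write $\nu(U)$ for the nullity of a matrix $U$, that is, its number of columns minus its rank. The rank–nullity theorem, applied to $U$ on the column space of $Z$, gives $\operatorname{rank}Z\le\operatorname{rank}(UZ)+\nu(U)$. Using this on each side of a matrix $D$, we get
$$\operatorname{rank}D\le\operatorname{rank}(UDV')+\nu(U)+\nu(V). \tag{2}$$

**ZERO SUM LEMMA.** *Let $A,B,C$ have $n$ columns each, and suppose the triads $a_r\otimes b_r\otimes c_r$ form a minimal zero sum. Then*
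$$\operatorname{rank}A+\operatorname{rank}B+\operatorname{rank}C\le n+1 .$$

*Proof.* We use induction on $n$. If $n=1$, one of the three columns is zero, and the ranks add to at most 2.

Let $n\ge2$. Then no triad is zero, so there is a row vector $x$ with $xc_1=1$. Project along $c_1$: let $C^*$ have columns
$$c_r^*=c_r-(xc_r)\,c_1 .$$
We have applied one linear map to all the third factors, so $[A,B,C^*]=0$. Partition this new sum into minimal zero sums, with index sets $S_1,\dots,S_t$, and write $A_j,B_j,C_j^*$ for the corresponding submatrices. Since $c_1^*=0$, one of the sets is $\{1\}$. Hence every $S_j$ has fewer than $n$ elements, and induction gives
$$\sum_j\bigl(\operatorname{rank}A_j+\operatorname{rank}B_j+\operatorname{rank}C_j^*\bigr)\le n+t. \tag{3}$$
The columns of $C$ lie in the span of $c_1$ and the columns of $C^*$, so
$$\operatorname{rank}C\le1+\sum_j\operatorname{rank}C_j^*. \tag{4}$$

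Because the projected triads indexed by $S_j$ add to zero, the original ones add to $Y_j\otimes c_1$, where
$$Y_j=\sum_{r\in S_j}(xc_r)\,a_rb_r' .$$
The original family is a minimal zero sum, so *each $Y_j$ is nonzero, while $\sum_jY_j=0$.*

Let the columns of $U_j$ and $V_j$ be bases of the column spaces of $A_j$ and $B_j$. Then $Y_j=U_jD_jV_j'$ for some matrix $D_j\ne0$. Put
$$U=(U_1\ \cdots\ U_t),\qquad V=(V_1\ \cdots\ V_t),\qquad D=\operatorname{diag}(D_1,\dots,D_t).$$
The block diagonal matrix $D$ has rank at least $t$, and $UDV'=\sum_jY_j=0$. Since $U$ and $V$ have the same column spaces as $A$ and $B$, inequality (2) gives
$$t\le\nu(U)+\nu(V)=\Bigl(\sum_j\operatorname{rank}A_j-\operatorname{rank}A\Bigr)+\Bigl(\sum_j\operatorname{rank}B_j-\operatorname{rank}B\Bigr). \tag{5}$$
Adding (3), (4), and (5) gives the lemma. ∎

Theorems 1a–f are now proved. Only for comparison with [9], we note that the lemma returns the result which is obtained there by ear decomposition [9, Theorem 6].

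**COROLLARY.** *Let $n\ge2$ nonzero matrices $a_rb_r'$ span a space of dimension $d$. Suppose that, however they are divided into two nonempty subfamilies, the two spans have a nonzero element in common. Then $d\ge\operatorname{rank}A+\operatorname{rank}B-1$.*

*Proof.* Let the $n-d$ rows of $C$ be a basis of the linear relations among the $a_rb_r'$, so that $[A,B,C]=0$. If $[A_S,B_S,C_S]=0$, then every relation remains a relation when restricted to $S$. The spans belonging to $S$ and to its complement then meet only in zero, so one of these two sets is empty. Thus the zero sum is minimal, and the lemma gives $\operatorname{rank}A+\operatorname{rank}B+(n-d)\le n+1$. ∎

## REFERENCES

1. V. Bhargava, L. J. Schulman, and S. Sivan, An algorithmic proof of Kruskal's tensor decomposition theorem, *ICALP 2026*, LIPIcs 374, Article 31.
2. A. Taveira Blomenhofer and B. Lovitz, Border rank=rank for Kruskal tensors and a Kruskal's theorem for skew decompositions, arXiv:2608.21562 (2026).
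3. I. Domanov and L. De Lathauwer, On the uniqueness of the canonical polyadic decomposition of third-order tensors, Part I, *SIAM J. Matrix Anal. Appl.* 34 (2013), 855–875.
4. I. Domanov and L. De Lathauwer, On the uniqueness of the canonical polyadic decomposition of third-order tensors, Part II, *SIAM J. Matrix Anal. Appl.* 34 (2013), 876–903.
5. I. Domanov and L. De Lathauwer, Canonical polyadic decomposition of third-order tensors: reduction to generalized eigenvalue decomposition, arXiv:1312.2848 (2013).
6. J. B. Kruskal, Three-way arrays: rank and uniqueness of trilinear decompositions, with application to arithmetic complexity and statistics, *Linear Algebra Appl.* 18 (1977), 95–138.
7. J. M. Landsberg, Kruskal's theorem, arXiv:0902.0543 (2009).
8. B. Lovitz, Toward a generalization of Kruskal's theorem on tensor decomposition, arXiv:1812.00264 (2018).
9. B. Lovitz and F. Petrov, A generalization of Kruskal's theorem on tensor decomposition, *Forum Math. Sigma* 11 (2023). Results are numbered as in arXiv:2103.15633.
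10. J. A. Rhodes, A concise proof of Kruskal's theorem on tensor decomposition, *Linear Algebra Appl.* 432 (2010), 1818–1824.
11. S. Sivan, Polynomial-time tensor decomposition under the Kruskal condition and the Lovitz–Petrov generalization, arXiv:2609.13693 (2026).
12. A. Stegeman and N. D. Sidiropoulos, On Kruskal's uniqueness condition for the Candecomp/Parafac decomposition, *Linear Algebra Appl.* 420 (2007), 540–552.
13. H. Wang and M. Yuan, Identifiability of nonnegative tensor decompositions via positive scattering, arXiv:2609.11606 (2026).
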